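\documentclass[preprint,authoryear]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{prob}{Problem}
\newenvironment{proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{Model-free followers attain the model-based gain in synchronization of knowledge-based leader-following networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How much does a network lose when its followers do not know the leader's dynamics? This paper studies a smooth autonomous leader with bounded motion, about which the followers know nothing, not even a regressor or the state dimension. Followers receive only summed relative outputs, with a latency $h$. We give one tuning-free distributed observer, with growing memory, that asymptotically matches every noise gain $\gamma\ge1$ that a causal model-based predictor can guarantee. Over a directed network with a contraction factor $\rho$ satisfying $\rho\gamma<1$, it synchronizes in the mean. If the model-based predictor is smooth, has finite memory and has a bounded offset, synchronization is exact and the followers learn to continue the leader's motion, without persistent excitation. This covers exponentially stable limit cycles and smooth quasi-periodic leaders for every latency and every fixed leader-rooted digraph, and observable chaotic leaders for small latency. If $\rho\gamma>1$, there is a leader for which no deterministic protocol, even one that knows the model, has a noise gain independent of the network size. The observer is applied to Euler--Lagrange systems.
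\end{abstract}
\end{frontmatter}

\section{Introduction}

Leader-following synchronization underlies formation control, cooperative manipulation and distributed estimation. Following \citet{WS06}, its problems are usually sorted into two kinds. In a \emph{power-based} problem the followers already have the leader's dynamics and need only its state. In a \emph{knowledge-based} problem they must also acquire the dynamics from their neighbors.

The knowledge-based problem has mainly been studied for leaders of known structure. Adaptive distributed observers for linear leaders with unknown frequencies were given by \citet{WH19} for undirected graphs, and by \citet{WZC20} for directed graphs with graph-dependent gains. The starting point of this paper is \citet{WMZL}, who treated nonlinear leaders $\dot v=\phi(v)\omega$ with a known regressor $\phi$. Their observer is fully distributed and learns $\omega$ under persistent excitation. It uses the leader's full state and an undirected follower graph, and they left directed graphs open. \citet{WaSi26} recently considered a discrete-time source over directed graphs. They assume a known Lipschitz regressor and a stable linear part, and obtain convergence when a predictor mismatch is square summable. Without a regressor, neural approximation gives bounded errors \citep{ZL12}. Discontinuous feedback can give exact tracking \citep{CR12}, but it needs instantaneous measurements and learns nothing about the leader.

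Once information arrives late, a follower has to predict, and prediction amplifies the errors of its neighbors. Even with a known model, one then meets conditions of the form
\[
(\text{contraction of the network})\times(\text{expansion of the leader})<1;
\]
see \citet{JJ02} for coupled maps and \citet{YX11} for linear agents. A follower without a model seems much worse off. It has to learn from neighbors who are themselves learning, and in a directed cycle its own mistakes return to it as training data. This raises a basic question about the two kinds of problems: \emph{does ignorance of the leader's dynamics make the small-gain condition more restrictive?}

We show that it does not. The leader is smooth and autonomous with bounded motion. The followers use the usual summed relative output, but receive it in records of length $h$. The contributions are as follows.
\begin{enumerate}
\item One observer, which depends on neither the leader nor the graph, attains any $\ell_2$ gain $\gamma\geq1$ that a causal model-based predictor guarantees over the leader's motions. This holds up to an arbitrarily small margin and a sublinear additive term. The term is bounded if the predictor is smooth, has finite memory and has a bounded offset (Theorem~\ref{thm:gain}).
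\item In the latter case, over a network of radius at most $\rho$ with $\rho\gamma<1$, the followers synchronize exactly and learn to continue the leader's motion on their own (Theorem~\ref{thm:net}).
\item On fixed leader-rooted digraphs, the condition holds at every latency for exponentially stable limit cycles and smooth quasi-periodic leaders, with any smooth output. At small latency it holds for every leader whose state is measured or is embedded by delayed outputs (Theorem~\ref{thm:classes} and Corollary~\ref{cor}).
\item As a condition for a noise gain independent of the network size, $\rho\gamma<1$ cannot be relaxed, even for followers that know the model (Theorem~\ref{thm:lower}).
\end{enumerate}
The price is a memory that grows with time and a transient for which we give no rate.

The update law itself is built from known parts. It is kernel dual averaging \citep{Nes09} with a self-confident step size \citep{ACG02}. Making residuals nearly orthogonal to a kernel space is an idea of \citet{Vovk07}, and kernels were used in adaptive control and prediction by \citet{BTS22}. The closest relative of Theorem~\ref{thm:gain} is the $H_\infty$ optimality of least mean squares \citep{HSK96}, which concerns a known, noise-free regressor. Other related results treat finitely many linear models \citep{KR22}, stochastic observation noise \citep{AS07}, or nonexpansive dynamics \citep{DBH25}. Here the model is arbitrary, and the disturbance is adversarial and corrupts the regressor too. The new step is to compare the learner with a whole sequence of model-based predictors, all driven by the learner's own residual.

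Section~\ref{sec:pre} formulates the problem. Section~\ref{sec:obs} presents and analyzes the observer, and Section~\ref{sec:lower} proves the converse. Section~\ref{sec:EL} treats Euler--Lagrange followers. Section~\ref{sec:ex} works out an example, and Section~\ref{sec:con} concludes.

\textbf{Notation:} Smooth means $C^\infty$. Sequences are indexed by $k\ge0$ and are zero for $k<0$. For a norm $|\cdot|$, put $|a|_T^2=\sum_{k=0}^{T-1}|a_k|^2$. For a stack of $N$ sequences and $P=\mathrm{diag}(p_i)>0$, put $|a|_{P,T}^2=\sum_ip_i|a_i|_T^2$, and omit $P$ when $P=I$. Unless stated otherwise, $O(1)$ and $o(T)$ refer to $T\to\infty$ and may depend on the particular run.

\section{Preliminaries and problem formulation}\label{sec:pre}

\subsection{Graph theory}

The followers are nodes $1,\dots,N$ and the leader is node $N+1$. The weight $a_{ij}\geq0$ is positive when $i$ hears $j$, and $a_{ii}=0$. Let $A=[a_{ij}]_{i,j\le N}$, $\Delta=\mathrm{diag}(\sum_{j\le N+1}a_{ij})$ and $H=\Delta-A$. The graph is \emph{rooted} if every follower is reached by a directed path from the leader. The weights may depend on the step $k$, and we then write $H_k$.

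\begin{defi}
The network has \emph{radius at most $\rho$} if there are positive diagonal matrices $P,D$ with $\|P^{1/2}(I-DH_k)P^{-1/2}\|\le\rho$ for all $k$.
\end{defi}

The matrices $P$ and $D$ appear only in the analysis. The next fact is standard.

\begin{lem}\label{lem:graph}
For a fixed rooted graph, the spectral radius $\rho_0$ of $B=\Delta^{-1}A$ is less than $1$, and the network has radius at most $\rho$ for every $\rho>\rho_0$.
\end{lem}
\begin{proof}
Rootedness makes every row sum of the nonnegative matrix $B^N$ less than $1$, so $\rho_0<1$. The vectors $u=(\rho I-B)^{-1}\mathbf 1$ and $l=(\rho I-B^T)^{-1}\mathbf 1$ are positive, with $Bu\le\rho u$ and $B^Tl\le\rho l$. By Cauchy--Schwarz, $(Bx)_i^2\le\rho u_i\sum_jB_{ij}x_j^2/u_j$. With $p_i=l_i/u_i$, this gives $\sum_ip_i(Bx)_i^2\le\rho^2\sum_jp_jx_j^2$. Take $D=\Delta^{-1}$.
\end{proof}

Acyclic graphs have $\rho_0=0$. A switching undirected network with the spectra of all $H_k$ in $[\lambda_-,\lambda_+]\subset(0,\infty)$ has radius at most $(\lambda_+-\lambda_-)/(\lambda_++\lambda_-)$.

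\subsection{Problem formulation}

The leader is
\begin{equation}\label{leader}
\dot v=p(v),\qquad y=E(v)\in\R^n,\qquad v\in\V\subset\R^m,
\end{equation}
where $p,E$ are smooth and $\V$ is compact and forward invariant. After changing $p$ far from $\V$, we may assume that its flow $S_t$ is complete. None of $p,E,m,\V$ is known to any follower.

Fix a latency $h>0$ and an integer $s\ge1$. Let $\Y$ be the Sobolev space $W^{s,2}([0,h];\R^n)$ with its usual norm $\|\cdot\|$. The $k$th \emph{record} of $y$ is $y_k=y(kh+\cdot)\in\Y$. All records of \eqref{leader} lie in a compact subset of $\Y$.

At time $kh$, follower $i$ commits to an estimate $\hat y_{i,k}\in\Y$ of the coming record. These records together define a signal $\hat y_i(t)$. At time $(k+1)h$ the follower receives
\begin{equation}\label{z}
z_{i,k}=\sum_{j=1}^{N+1}a_{ij}(\hat y_{j,k}-\hat y_{i,k})+d_{i,k},\qquad \hat y_{N+1,k}=y_k,
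\end{equation}
where $d_{i,k}\in\Y$ is noise. Nothing else is exchanged. With $e_{i,k}=\hat y_{i,k}-y_k$, the stacked signals satisfy $z_k=-H_ke_k+d_k$.

\begin{prob}\label{prob}
Find a rule that computes $\hat y_{i,k}$ from $z_{i,0},\dots,z_{i,k-1}$, uses no knowledge of the leader or the graph, and has the following properties for square summable noise.
\begin{enumerate}
\item[(S)] \emph{Synchronization.} The variables of the rule are bounded in norm, and $\hat y_i(t)-y(t)\to0$ as $t\to\infty$.
\item[(L)] \emph{Learning.} Let $\hat y^{[k]}_i$ be the estimate obtained if follower $i$ is cut off at step $k$, that is, if $z_{i,l}$ is replaced by $0$ for $l\ge k$. For each fixed $j\geq0$, $\|\hat y^{[k]}_{i,k+j}-y_{k+j}\|\to0$ as $k\to\infty$.
\end{enumerate}
\end{prob}

We next describe what can be done with the model in hand. A \emph{metric} is an inner product $\langle\cdot,\cdot\rangle$ on $\Y$ whose norm $|\cdot|$ is equivalent to $\|\cdot\|$. A \emph{sample} of $a\in\Y$ is a component of $a(t)$ with $t/h$ rational. Samples are continuous functionals that separate points. Enumerate them, and let $\Pi_r$ be the orthogonal projection onto the span of the Riesz representers of the first $r$. Then $\Pi_ra$ is a linear function of finitely many samples of $a$, and $\Pi_r\to I$ uniformly on compact sets.

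A \emph{predictor} $\Phi$ is any rule that computes $\Phi[x]_k\in\Y$ from $x_0,\dots,x_{k-1}\in\Y$. It is \emph{regular} if $\Phi[x]_k$ is a fixed bounded smooth function of a fixed finite list of samples of $x_{k-1},\dots,x_{k-J}$, for some $J$. Predictors may be designed with full knowledge of \eqref{leader}.

\begin{defi}\label{def:pred}
Let $\gamma\ge1$.

(i) An output $y$ of \eqref{leader} is \emph{$\gamma$-predictable} if there are a metric and a regular predictor such that, with $\beta=0$,
\begin{equation}\label{pred}
|\Phi[x]-y|_T^2\le\gamma^2|x-y|_T^2+\beta T+O(1)\quad\text{for every sequence }x .
\end{equation}

(ii) The leader is \emph{$\gamma$-predictable in the mean} if there are a metric, a predictor, regular or not, and a function $b(T)=o(T)$ such that
\[
|\Phi[x]-y|_T^2\le\gamma^2|x-y|_T^2+b(T)
\]
for all $T$, all $x$, and the outputs $y$ of all motions in $\V$.
\end{defi}

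In the power-based problem, follower $i$ would run $\hat y_i=\Phi[\hat y_i+D_{ii}z_i]$, and the small-gain argument would give synchronization for $\rho\gamma<1$. This is our benchmark. Two lemmas reduce case (ii) to regular predictors.

\begin{lem}\label{lem:avg}
Let $y$ be bounded, let $\Phi^0,\dots,\Phi^{J-1}$ be regular, and let $j_0\in\{0,J\}$. Suppose that, for all $x$ and all $k\ge J$,
\begin{equation}\label{block}
\sum_{j=0}^{J-1}|\Phi^j[x]_{k+j}-y_{k+j}|^2\le\gamma^2\sum_{j=0}^{J-1}|x_{k+j-j_0}-y_{k+j-j_0}|^2+\beta J .
\end{equation}
Then the regular predictor $\Phi=J^{-1}\sum_j\Phi^j$ satisfies \eqref{pred}.
\end{lem}
\begin{proof}
Sum \eqref{block} over $J\le k\le T-J$ and divide by $J$. The right side is at most $\gamma^2|x-y|_T^2+\beta T$. By convexity, the left side is at least $\sum_{k=2J}^{T-J}|\Phi[x]_k-y_k|^2$. At most $3J$ terms are missing, and they are uniformly bounded.
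\end{proof}

\begin{lem}\label{lem:reg}
Suppose the leader is $\gamma$-predictable in the mean. For all $\gamma_1>\gamma$ and $\beta>0$, some regular predictor satisfies \eqref{pred} with $\gamma_1$ in place of $\gamma$, in the same metric.
\end{lem}
\begin{proof}
Let $\Psi$ be the given predictor. Projecting its values onto a ball that contains all leader records does not increase its error, so we may take it bounded. Choose $\delta>0$ with $\gamma^2(t+2\delta)^2+\delta\le\gamma_1^2t^2+\beta$ for all $t\ge0$. Choose $J$ with $b(J)\le\delta J$, and $\Pi=\Pi_r$ with $|\Pi a-a|\le\delta$ for all leader records $a$.

On the finite-dimensional space $\Pi\Y$, take a locally finite smooth partition of unity $(\lambda_\nu)$ with $\lambda_\nu$ supported within $\delta$ of a point $u_\nu$. For $0\le j<J$ define
\[
\Phi^j[x]_{k+j}=\sum_{\nu_0,\dots,\nu_{J-1}}\ \prod_{l=0}^{J-1}\lambda_{\nu_l}(\Pi x_{k+l})\ \Psi[u_{\nu_0},\dots,u_{\nu_{J-1}}]_j .
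\]
Since $\Psi$ is causal, the factors with $l\ge j$ sum to one. Hence $\Phi^j$ is regular. In each nonzero term, $|u_{\nu_l}-y_{k+l}|\le|x_{k+l}-y_{k+l}|+2\delta$. Moreover, $y_{k+\cdot}$ is again the output of a motion in $\V$. Convexity therefore gives \eqref{block} with $j_0=0$ and $\gamma_1$. Apply Lemma~\ref{lem:avg}.
\end{proof}

\section{Model-free distributed observer design}\label{sec:obs}

\subsection{Observer design}

All followers use the same rule, so we drop the index $i$. For $r\ge1$, let $\chi_k^r\in\R^{l_r}$, with $l_r=2nr(r+1)$, list the values of $\hat y_{k-j}$ and $z_{k-j}$, $1\le j\le r$, at the times $0,h/r,\dots,h$. Every finite list of samples of past records is contained in some $\chi^r_k$.

Let $\Omega$ be the disjoint union of the spaces $\R^{l_r}$, with Lebesgue measure. Define the regressor $\phi_k\in L_2(\Omega)$ on the $r$th component by
\[
\phi_k(u)=2^{(l_r-r)/2}\prod_{j=1}^{l_r}e^{u_j-\chi^r_{k,j}}\,\mathbf 1\{u_j\le\chi^r_{k,j}\}.
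\]
Direct integration gives
\begin{equation}\label{kernel}
K(k,l):=\int_\Omega\phi_k\phi_l=\sum_{r\ge1}2^{-r}\exp\big(-\|\chi_k^r-\chi_l^r\|_1\big),\qquad K(k,k)=1 .
\end{equation}
For $\omega\in L_2(\Omega;\Y)$, write $\omega\cdot\phi=\int_\Omega\phi\,\omega\in\Y$. The observer is
\begin{subequations}\label{obs}
\begin{align}
\hat y_k&=\hat\kappa_k^{-1/2}\,\hat\omega_k\cdot\phi_k,\\
\hat\omega_{k+1}&=\hat\omega_k+\phi_kz_k,\\
\hat\kappa_{k+1}&=\hat\kappa_k+\|z_k\|^2,
\end{align}
\end{subequations}
with arbitrary $\hat\omega_0\in L_2(\Omega;\Y)$ and $\hat\kappa_0>0$.

\begin{rem}
If $\hat\omega_0=0$, then $\hat y_k=\hat\kappa_k^{-1/2}\sum_{l<k}K(k,l)z_l$. The follower replays its past corrections, weighted by how much the past resembles the present. As in \citet{WMZL}, a variable $\hat\kappa$ accumulates the squared disagreement. Here it lowers the learning rate instead of raising a coupling gain.
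\end{rem}

The regressor represents every compactly supported smooth $G:\R^{l_r}\to\Y$. Put $\omega_G=2^{(r-l_r)/2}\prod_j(1+\partial_j)G$ on the $r$th component of $\Omega$, and zero elsewhere. Applying $\int_{-\infty}^ae^{u-a}(g+g')(u)\,du=g(a)$ in each variable gives
\begin{equation}\label{repr}
G(\chi_k^r)=\omega_G\cdot\phi_k .
\end{equation}

\subsection{Convergence analysis}

We first consider one follower driven by a completely arbitrary sequence $z$. Fix any metric, and use it also on $L_2(\Omega;\Y)$. Put
\[
\mu_k=\hat\kappa_k^{-1/2},\qquad V_k=\tfrac12\mu_k|\hat\omega_k|^2,\qquad e=\hat y-y .
\]
The following lemma says that $z$ is almost uncorrelated with anything the follower could have computed in advance.

\begin{lem}\label{lem:orth}
Let $y$ be bounded and let $G:\R^{l_r}\to\Y$ be bounded and smooth. For every $\eps>0$,
\[
\tfrac12V_T+\sum_{k<T}\langle z_k,G(\chi_k^r)-\hat y_k\rangle\le\eps\big(|z|_T^2+|e|_T^2\big)+O(1).
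\]
\end{lem}
\begin{proof}
Since $\mu_{k+1}\le\mu_k$ and $K(k,k)=1$,
\begin{equation}\label{Vstep}
V_{k+1}\le\tfrac12\mu_k|\hat\omega_k+\phi_kz_k|^2=V_k+\langle z_k,\hat y_k\rangle+\tfrac12\mu_k|z_k|^2 .
\end{equation}
Suppose first that $G$ has compact support. By \eqref{repr} and Young's inequality,
\[
\sum_{k<T}\langle z_k,G(\chi_k^r)\rangle=\langle\omega_G,\hat\omega_T-\hat\omega_0\rangle\le\tfrac12V_T+|\omega_G|^2\sqrt{\hat\kappa_T}+O(1).
\]
Adding the sum of \eqref{Vstep} over $k<T$, we see that the left side in the lemma is at most
\[
|\omega_G|^2\sqrt{\hat\kappa_T}+\tfrac12\sum_{k<T}\mu_k|z_k|^2+O(1).
\]
If $z\in\ell_2$, this is bounded. Otherwise $\mu_k\to0$ and $|z|_T\to\infty$, and it is $o(|z|_T^2)$. In both cases it is at most $\eps|z|_T^2+O(1)$.

For general $G$, let $G_R$ be $G$ times a compactly supported smooth cutoff that takes values in $[0,1]$ and equals $1$ on the ball of radius $R$. Put $\delta_k^2=\sum_{j=1}^r(|e_{k-j}|^2+|z_{k-j}|^2)$. Since $y$ is bounded, there is a constant $M$ with $\|\chi_k^r\|\le M+M\delta_k$. For $R\ge2M$, the difference $(G-G_R)(\chi^r_k)$ thus vanishes unless $\delta_k\ge R/(2M)$. Its norm is therefore at most $2M\sup|G|\,\delta_k/R$. By Cauchy--Schwarz,
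\[
\sum_{k<T}\big|\langle z_k,(G-G_R)(\chi_k^r)\rangle\big|\le\frac{2M\sqrt r\,\sup|G|}{R}\big(|z|_T^2+|e|_T^2\big).
\]
Take $R$ large and apply the first part to $G_R$.
\end{proof}

For a constant $c>0$, think of $x=\hat y+cz$ as the follower's view of the leader. The error in this view is $w=x-y=e+cz$.

\begin{thm}\label{thm:gain}
Let $\hat y$ be generated by \eqref{obs} from any sequence $z$. Let $c>0$, $w=e+cz$ and $\gamma'>\gamma\geq1$.

(i) If $y$ is $\gamma$-predictable, then in the same metric
\[
|e|_T^2\le\gamma'^2|w|_T^2+O(1).
\]

(ii) If the leader is $\gamma$-predictable in the mean, the same bound holds with $o(T)$ in place of $O(1)$.
\end{thm}
\begin{proof}
Let $\Phi$ be a regular predictor satisfying \eqref{pred} for some $\beta\ge0$. Define
\begin{equation}\label{ladder}
g^0=\hat y,\qquad g^{j+1}=\Phi[g^j+cz],\qquad j\ge0 .
\end{equation}
For each $j\ge1$ there are $r$ and a bounded smooth $G_j$ such that $g^j_k=G_j(\chi_k^r)$ for all large $k$. This follows by induction. Indeed, $g_k^{j+1}$ is a bounded smooth function of finitely many past samples of $g^j$ and $z$, and those samples are smooth functions of finitely many past samples of $\hat y$ and $z$.

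Put $\Sigma_T=|e|_T^2+|w|_T^2$, so that $c^2|z|_T^2\le2\Sigma_T$. For each $j$ and each $\eps>0$, Lemma~\ref{lem:orth} gives
\begin{equation}\label{orth}
2c\sum_{k<T}\langle z_k,g_k^j-\hat y_k\rangle\le\eps\Sigma_T+O(1).
\end{equation}
For $j=0$ the left side is zero. Expanding the squares shows that
\[
|g_k^j+cz_k-y_k|^2=|g_k^j-y_k|^2+|w_k|^2-|e_k|^2+2c\langle z_k,g_k^j-\hat y_k\rangle .
\]
Let $A_j=|g^j-y|_T^2$. Apply \eqref{pred} to $x=g^j+cz$, and use this identity together with \eqref{orth}:
\begin{equation}\label{rec}
A_{j+1}\le\gamma^2\big(A_j+|w|_T^2-|e|_T^2+\eps\Sigma_T\big)+\beta T+O(1).
\end{equation}
Fix $q\ge1$ and put $\sigma_q=\sum_{j<q}\gamma^{-2j}$. Multiply \eqref{rec} by $\gamma^{-2j-2}$ and sum over $j<q$. The terms $A_j$ telescope. Since $A_q\ge0$ and $A_0=|e|_T^2$,
\[
-|e|_T^2\le\sigma_q\big(|w|_T^2-|e|_T^2+\eps\Sigma_T+\beta T\big)+O(1).
\]
Equivalently,
\[
\big(1-\sigma_q^{-1}-\eps\big)|e|_T^2\le(1+\eps)|w|_T^2+\beta T+O(1).
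\]
As $q\to\infty$ we have $1-\sigma_q^{-1}\to\gamma^{-2}$, also when $\gamma=1$. Choose $q$ and $\eps$ with $1-\sigma_q^{-1}-\eps\ge(1+\eps)/\gamma'^2$. Then
\begin{equation}\label{final}
|e|_T^2\le\gamma'^2\big(|w|_T^2+\beta T\big)+O(1).
\end{equation}
Taking $\beta=0$ proves (i). For (ii), fix $\gamma_1\in(\gamma,\gamma')$. By Lemma~\ref{lem:reg} and the argument above, \eqref{final} holds for every $\beta>0$. Hence $\limsup_TT^{-1}(|e|_T^2-\gamma'^2|w|_T^2)\le0$.
\end{proof}

\begin{rem}
The natural comparison is with $g^1=\Phi[x]$ alone. This is the case $q=2$, and it gives only the gain $\sqrt{1+\gamma^2}\ge\sqrt2$. That would exclude weakly pinned networks, whose radius is close to $1$. The whole sequence \eqref{ladder} removes the loss. If the learner amplified its input error by more than $\gamma$, then \eqref{rec} would eventually force a negative $A_j$. The observer knows neither $\Phi$, nor $\gamma$, nor $c$, nor the metric, so one run satisfies the bound for all admissible choices at once.
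\end{rem}

\begin{thm}\label{thm:net}
Let every follower run \eqref{obs} over a network of radius at most $\rho$, and let $\rho\gamma<1$.

(i) If $y$ is $\gamma$-predictable, then for every noise $d$ and every $\gamma'>\gamma$ with $\rho\gamma'<1$,
\begin{equation}\label{netgain}
|e|_{P,T}\le\frac{\gamma'}{1-\rho\gamma'}\,|Dd|_{P,T}+O(1).
\end{equation}
If $d\in\ell_2$, then $e\in\ell_2$, each $\hat\kappa_{i,k}$ converges, and (S) and (L) hold.

(ii) If the leader is $\gamma$-predictable in the mean, then \eqref{netgain} holds with $o(\sqrt T)$ in place of $O(1)$. In particular, $T^{-1}|e|_T^2\to0$ when $d\in\ell_2$.
\end{thm}
\begin{proof}
Apply Theorem~\ref{thm:gain} to follower $i$ with $c=D_{ii}$. The stacked input error is $w_k=(I-DH_k)e_k+Dd_k$. A real matrix has the same norm on Hilbert-valued vectors as on real ones. In case (i) we therefore get
\[
|e|_{P,T}\le\gamma'|w|_{P,T}+O(1)\le\gamma'\rho|e|_{P,T}+\gamma'|Dd|_{P,T}+O(1),
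\]
which is \eqref{netgain}. Case (ii) is identical.

Now assume (i) and $d\in\ell_2$. Then $e\in\ell_2$. The matrices $H_k$ are bounded, so $z\in\ell_2$ and $\hat\kappa_{i,k}$ converges. By Sobolev embedding, $\hat y_i(t)-y(t)\to0$, together with its first $s-1$ piecewise derivatives.

Drop the index $i$ again. By \eqref{pred}, $\Phi[\hat y]-y\in\ell_2$, and hence $\Phi[\hat y]-\hat y\in\ell_2$. Apply Lemma~\ref{lem:orth} with $G(\chi_k^r)=\Phi[\hat y]_k$. The sum in that lemma is bounded, so $V_T$ is bounded. Since $\mu_T$ has a positive limit, $\hat\omega_T$ is bounded. This proves (S).

For (L), we show by induction on $j$ that $\hat y^{[k]}_{k+j}-\hat y_{k+j}\to0$ as $k\to\infty$. For $j=0$ the records coincide. Suppose the claim holds below $j$. Since $z_k\to0$, the vectors $\chi^r_{k+j}$ of the two runs differ by a vanishing amount for each $r$. By the formula \eqref{kernel} and dominated convergence, $\phi^{[k]}_{k+j}-\phi_{k+j}\to0$ in $L_2(\Omega)$. The cut-off run uses the frozen weight $\mu_k\hat\omega_k$. This weight is bounded, and $\mu_k\hat\omega_k-\mu_{k+j}\hat\omega_{k+j}\to0$. The claim follows for $j$, and $e_{k+j}\to0$ gives (L).
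\end{proof}

\subsection{Classes of predictable leaders}

It remains to construct model-based predictors. They serve only as certificates and are never computed by the followers. We use Kirszbraun's theorem: an $L$-Lipschitz map from a subset of one Hilbert space into another has an $L$-Lipschitz extension to the whole space \citep{BL00}.

\begin{lem}\label{lem:ext}
Let $\D$ be a smooth embedding of a manifold $\M$ in a finite-dimensional Euclidean space $X$. Let $F$ be a smooth map from $\M$ to a Hilbert space, with $|F(u)-F(u')|\le L|\D(u)-\D(u')|$ on $\M$. For every compact $\mathcal A\subset\M$ and every $L'>L$, there is a bounded smooth map $\tilde F$ on $X$ with
\begin{equation}\label{ext}
|\tilde F(x)-F(a)|\le L'|x-\D(a)|\qquad(x\in X,\ a\in\mathcal A).
\end{equation}
\end{lem}
\begin{proof}
Identify $\M$ with its image, and assume $L>0$. Fix $\eps\in(0,1)$ with $(1+\eps)L\le L'$. The nearest-point projection $\pi$ onto $\M$ is smooth near $\mathcal A$, and its derivative on $\mathcal A$ is an orthogonal projection. So its derivative has norm at most $1+\eps$ within some distance $\delta$ of $\mathcal A$.

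Let $U$ be the open $\eps\delta$-neighborhood of $\mathcal A$. For $x\in U$ and $a\in\mathcal A$ we have $|\pi(x)-a|\le(1+\eps)|x-a|$. If $|x-a|\le\delta$, this is the mean value inequality. Otherwise it follows from $|\pi(x)-x|\le\eps\delta$. Thus $F\circ\pi$ is bounded and satisfies \eqref{ext} on $U$.

Extend $F|_{\mathcal A}$ by Kirszbraun's theorem and project onto a ball containing $F(\mathcal A)$. This gives a bounded $L$-Lipschitz extension $F_0$. For $x_0\notin\mathcal A$, the constant $F_0(x_0)$ satisfies \eqref{ext} whenever $|x-x_0|<(1-L/L')\,\mathrm{dist}(x_0,\mathcal A)$. Condition \eqref{ext} is convex in $\tilde F(x)$, so a smooth partition of unity glues these local solutions.
\end{proof}

\begin{thm}\label{thm:classes}
Let $y$ be an output of \eqref{leader}.

(a) Suppose $y(t)=\psi(t\alpha)+\tilde y(t)$, where $\psi$ is smooth on a torus $\mathbb T=\R^l/\mathbb Z^l$, $\alpha\in\R^l$, and $\tilde y\in W^{s,2}(0,\infty)$. Then, for every $h$, $y$ is $\gamma$-predictable for all $\gamma>1$.

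(b) Suppose $y=v$, and $v(t)$ stays in a compact convex set on which
\[
Q\,\partial p+(\partial p)^TQ\le2\ell Q
\]
for a constant matrix $Q>0$ and some $\ell\ge0$. Then $y$ is $\gamma$-predictable for all $\gamma>e^{\ell h}$.

(c) Suppose that, for some $\vartheta>0$ and $J$, the map $\D_\vartheta=(E\circ S_{j\vartheta})_{j=0}^J$ is injective on $\V$ and has injective derivative at each point of $\V$. Then there are $M,h_0>0$ such that $y$ is $(1+Mh)$-predictable for all $h\le h_0$.
\end{thm}
\begin{proof}
\textbf{(a)} Use the metric $\|\cdot\|$. The records of $\tilde y$ are square summable. By the triangle inequality, they can be dropped at the cost of an arbitrarily small increase of $\gamma$.

Replace $\mathbb T$ by the closure of $\{t\alpha\}$, and then by its quotient by the group of periods of $\psi$. We may thus assume that $\{t\alpha\}$ is dense and that $\psi$ has no nonzero period. If the resulting torus is a point, a constant predictor works. Otherwise let $\mathcal F$ be the closure in $C^s(\mathbb T)$ of the functions
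\[
\frac{\psi(\theta+\cdot)-\psi(\theta'+\cdot)}{\mathrm{dist}(\theta,\theta')},\qquad\theta\ne\theta' .
\]
This set is translation invariant, and it is compact by the Arzel\`a--Ascoli theorem. Each element is such a quotient or a translate of a derivative of $\psi$ in a unit direction. Since $\psi$ has no nonzero period, $0\notin\mathcal F$.

Let $R_Jf\in\Y^J$ consist of the first $J$ records of $t\mapsto f(t\alpha)$. By Weyl's equidistribution theorem,
\[
\frac{\|R_Jf\|^2}{Jh}\longrightarrow\sum_{j=0}^s\int_{\mathbb T}\|\partial_\alpha^jf\|^2 .
\]
The convergence is uniform on $\mathcal F$, because the left sides are equicontinuous in $f$. The limit is translation invariant and has a positive minimum on $\mathcal F$. Given $\eps>0$, we can therefore fix $J$ with
\[
0<\|R_Jf(Jh\alpha+\cdot)\|\le(1+\eps)\|R_Jf\|\qquad(f\in\mathcal F).
\]
Since $R_J\mathcal F$ is compact and omits $0$, we can then fix $r$ with $\|R_Jf\|\le(1+\eps)\|\Pi_rR_Jf\|$ on $\mathcal F$, where $\Pi_r$ acts on each record.

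Put $\D(\theta)=\Pi_rR_J\psi(\theta+\cdot)$ and $F(\theta)=R_J\psi(\theta+Jh\alpha+\cdot)$. The map $\D$ is smooth and bi-Lipschitz, hence an embedding. Lemma~\ref{lem:ext} applies with $\mathcal A=\M=\mathbb T$ and $L=(1+\eps)^2$. Let $\Phi^j[x]_{k+j}$, $0\le j<J$, be the successive components of $\tilde F(\Pi_rx_{k-J},\dots,\Pi_rx_{k-1})$. Since $\Pi_r$ is nonexpansive, \eqref{block} holds with $j_0=J$, $\beta=0$ and gain $L'$. Lemma~\ref{lem:avg} finishes the proof, as $L'$ can be arbitrarily close to $1$.

\textbf{(b)} Fix $\ell'>\ell$. The matrix inequality holds with $\ell'$ on an open convex neighborhood of the given set. Let $\mathcal A$ be the closure of the trajectory. Let $\M$ be a bounded open neighborhood of $\mathcal A$ whose points stay in that convex neighborhood during $[0,h]$. With $|u|_Q^2=u^TQu$, Gr\"onwall's inequality gives
\[
|S_hu-S_hu'|_Q\le e^{\ell'h}|u-u'|_Q\qquad(u,u'\in\M).
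\]
Let $F(u)\in\Y$ be the record $t\mapsto S_tu$. It is a smooth function of $u$, and is Lipschitz on $\M$. Use the metric
\[
|a|^2=|a(h)|_Q^2+\eps\|a\|^2 .
\]
As $\eps\to0$, the Lipschitz constant of $F$ from $|\cdot|_Q$ to $|\cdot|$ is at most $e^{\ell'h}+o(1)$. Apply Lemma~\ref{lem:ext} with $\D$ the inclusion, and set $\Phi[x]_k=\tilde F(x_{k-1}(h))$. For $k\geq1$ we have $y_k=F(y_{k-1}(h))$, and so $|\Phi[x]_k-y_k|\le L'|x_{k-1}-y_{k-1}|$. Here $L'$ can be arbitrarily close to $e^{\ell h}$.

\textbf{(c)} By compactness, there are $b>0$ and a bounded open set $\M\supset\V$ on which $\|\D_\vartheta(u)-\D_\vartheta(u')\|\ge2b\|u-u'\|$. The same bound holds with $b$ for all $\vartheta'$ near $\vartheta$. For small $h\le1$ we can choose such a $\vartheta'=qh$ with $q$ an integer.

Let $F(u)$ be the record $t\mapsto E(S_{J\vartheta'+t}u)-E(S_{J\vartheta'}u)$. On $\M$, the map $u\mapsto F(u)(h)$ is $M_1h$-Lipschitz, with $M_1>0$ independent of $h$. Use the metric of (b) with $Q=I$, and take $\eps\le1$ so small that $F$ is $2M_1h$-Lipschitz. Lemma~\ref{lem:ext}, with $\D=\D_{\vartheta'}$ and $\mathcal A=\V$, gives $\tilde F$ with $L'=3M_1h/b$.

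Let $\mathrm{sat}$ be a bounded smooth nonexpansive map of $\R^n$ that is the identity on $E(\V)$. Define
\[
\Phi[x]_k=\mathrm{sat}\big(x_{k-1}(h)\big)+\tilde F\Big(\big(x_{k-1-(J-j)q}(h)\big)_{j=0}^J\Big),
\]
where the first term is a constant record. For large $k$ we have $y_k=y(kh)+F(v(kh-J\vartheta'))$. The triangle inequality in $\ell_2$ now gives \eqref{pred} with $\beta=0$ and gain $\sqrt{1+h}+3\sqrt{J+1}\,M_1h/b$.
\end{proof}

Case (a) includes bounded linear leaders. It also includes any motion that converges to an exponentially stable limit cycle, because such a motion approaches a periodic solution exponentially fast. The output map is arbitrary. In case (b), some finite $\ell$ exists for every leader. The hypothesis of (c) is the usual one in delay embedding \citep{Tak81}.

\begin{cor}\label{cor}
On every fixed rooted digraph, the observer \eqref{obs} solves Problem~\ref{prob} in case (a) for every $h>0$, in case (b) whenever $\rho_0e^{\ell h}<1$, and in case (c) for all sufficiently small $h$.
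\end{cor}
\begin{proof}
Combine Lemma~\ref{lem:graph} with Theorems~\ref{thm:net} and~\ref{thm:classes}.
\end{proof}

\section{A limit for followers that know the leader}\label{sec:lower}

Let $0<\rho<1$. Consider the chain in which follower $1$ hears the leader with weight $1$, and follower $i\ge2$ hears follower $i-1$ with weight $\rho$ and the leader with weight $1-\rho$. It has radius at most $\rho$ with $P=D=I$. If $\rho\gamma<1$, the gain in \eqref{netgain} is therefore independent of $N$. We now show that this can fail for every design once $\rho\gamma>1$. For particular coupled maps, growth of perturbations along a chain is known as convective instability \citep{SKK09}.

On the chain, the view of follower $i$ is
\begin{equation}\label{chain}
x_i=\hat y_i+z_i=y+\rho e_{i-1}+d_i,\qquad e_0=0 .
\end{equation}
Every deterministic rule based on past values of $z_i$ can be written as $\hat y_i=\Phi_i[x_i]$ for a predictor $\Phi_i$. We call $(\Phi_1,\dots,\Phi_N)$ a \emph{protocol}. It may be discontinuous and time-varying, and may depend on the leader's model and on the graph. It has \emph{noise gain $\Gamma$} if
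\[
|e|_T^2\le\Gamma^2|d|_T^2+O(1)
\]
for every motion in $\V$ and every noise $d$.

\begin{thm}\label{thm:lower}
Let $h>0$, $0<\rho<1$ and $1/\rho<\nu<\gamma$. There is a leader \eqref{leader} with $y=v$, all of whose outputs are $\gamma$-predictable, with the following property. For each metric there is $c_0>0$ such that, for every $N$, a protocol on the chain can have noise gain $\Gamma$ only if
\[
\Gamma\ge c_0(\rho\nu)^{N-1}.
\]
\end{thm}
\begin{proof}
\textbf{1) The leader.} Let $C=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ and $C\xi=\lambda\xi$, with $\lambda>1$ and $\xi\neq0$. Let $\M$ be the compact manifold obtained from $(\R^2/\mathbb Z^2)\times\R$ by identifying $(\theta,u+1)$ with $(C\theta,u)$. It carries the flows
\[
S_t(\theta,u)=\Big(\theta,\ u+\frac{t\ln\nu}{h\ln\lambda}\Big),\qquad U_\sigma(\theta,u)=(\theta+\sigma\lambda^{-u}\xi,\ u).
\]
They satisfy $S_hU_\sigma=U_{\nu\sigma}S_h$. In any Riemannian metric, $S_{Jh}$ has Lipschitz constant $O(\nu^J)$ as $J\to\infty$.

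Take a smooth embedding $\iota_0$ of $\M$ in a Euclidean space, and fix $\nu_1\in(\nu,\gamma)$. For large $J$,
\[
\|\iota_0S_{Jh}a-\iota_0S_{Jh}a'\|\le\nu_1^J\|\iota_0a-\iota_0a'\| .
\]
Hence the embedding $\iota=(\nu_1^{-j}\iota_0S_{jh})_{j=0}^{J-1}$ satisfies $\|\iota S_ha-\iota S_ha'\|\le\nu_1\|\iota a-\iota a'\|$. Let $\V=\iota(\M)$, and extend the vector field of $S_t$ smoothly to the ambient space. The construction in the proof of Theorem~\ref{thm:classes}(b), with $\D=\iota$, $\mathcal A=\M$ and $Q=I$, shows that all outputs are $\gamma$-predictable.

Let $Y(a)$ be the first record of the motion from $a\in\M$, and let $Y'(a)=\partial_\sigma Y(U_\sigma a)|_{\sigma=0}$. The generator of $U_\sigma$ vanishes nowhere, so $0<u_-\le|Y'(a)|\le u_+$ on $\M$. The $k$th record of the motion from $U_\sigma a$ is
\begin{equation}\label{taylor}
Y(U_{\nu^k\sigma}S_{kh}a)=Y(S_{kh}a)+\nu^k\sigma\,Y'(S_{kh}a)+O(\nu^{2k}\sigma^2),
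\end{equation}
with a uniform constant in the remainder.

\textbf{2) Removing the additive constant.} Fix a protocol with noise gain $\Gamma$. Fix a small $\sigma>0$, and put $\delta=\sigma^4(1+\Gamma^2)^{-N}$. A run is determined by the initial point $a$ and the inputs $x_i$, since \eqref{chain} then determines the noise. For fixed inputs the estimates are fixed, so $\mathcal J_T=|e|_T^2-\Gamma^2|d|_T^2$ is continuous in $a$.

We claim that there are a time $T_0$, inputs on $[0,T_0)$, and a nonempty open set $\mathcal O\subset\M$ such that
\begin{equation}\label{nobias}
\mathcal J_T-\mathcal J_{T_0}\le\delta
\end{equation}
for all $a\in\mathcal O$, all continuations of the inputs, and all $T\ge T_0$. Suppose not. By continuity, every finite input sequence and every nonempty open set then admit a continuation that raises $\mathcal J$ by more than $\delta$ on a smaller nonempty open set, whose closure lies in the former. Iterate, and take a point common to the nested sets. This gives one run with $\sup_T\mathcal J_T=\infty$, a contradiction.

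From now on all runs begin with these inputs. Fix $a\in\mathcal O$, and take $k_1>T_0$ so large that $a^\beta=U_{\beta\sigma\nu^{-k_1}}a\in\mathcal O$ for all $\beta\in[0,1]$. Let $y^\beta$ be the output from $a^\beta$. Let $|\cdot|_*$ be the $\ell_2$ norm over $T_0\le k<k_1+N$. By \eqref{nobias},
\begin{equation}\label{star}
|e|_*^2\le\Gamma^2|d|_*^2+\delta
\end{equation}
in every such run with leader output $y^\beta$.

\textbf{3) A follower that is shown a true motion reproduces it.} Let $y^\beta+f_i^\beta$ be the output of follower $i$ when its input equals $y^\beta$ from $T_0$ on. Consider the run with leader output $y^\beta$ in which, from $T_0$ on, followers $1,\dots,i$ have input $y^\beta$ and the others have no noise. For $j\le i$ we have $e_j=f_j^\beta$ and $d_j=-\rho f^\beta_{j-1}$, where $f_0^\beta=0$. So \eqref{star} gives
\[
|f_i^\beta|_*^2\le\Gamma^2\sum_{j<i}|f_j^\beta|_*^2+\delta .
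\]
By induction, $|f_i^\beta|_*^2\le(1+\Gamma^2)^{i-1}\delta\le\sigma^4$.

\textbf{4) A misleading run.} Let the true output be $y^0$, and put $\beta_i=\rho^{i-1}$. Give follower $i$ the input $y^{\beta_i}$ for $T_0\le k<k_1+i-1$, and no noise afterwards. By causality,
\begin{equation}\label{misled}
e_{i,k}=y_k^{\beta_i}-y_k^0+f_{i,k}^{\beta_i}\qquad(T_0\le k\le k_1+i-1).
\end{equation}
Below, the constants in $O(\sigma^2)$ may depend on $N$ and $\Gamma$, but not on $\sigma$, $T_0$ or $k_1$. By \eqref{taylor},
\[
|d_1|_*\le u_+\sigma/\sqrt{\nu^2-1}+O(\sigma^2).
\]
For $i\ge2$ and $T_0\le k<k_1+i-1$, equations \eqref{chain} and \eqref{misled} give
\[
d_{i,k}=(y_k^{\beta_i}-y_k^0)-\rho\,(y_k^{\beta_{i-1}}-y_k^0)-\rho f_{i-1,k}^{\beta_{i-1}} .
\]
The first-order terms in \eqref{taylor} cancel because $\beta_i=\rho\beta_{i-1}$. Hence $|d_i|_*=O(\sigma^2)$. On the other hand, \eqref{misled} with $i=N$ and $k=k_1+N-1$ gives
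\[
|e|_*\ge u_-(\rho\nu)^{N-1}\sigma-O(\sigma^2).
\]
Insert these bounds in \eqref{star}, divide by $\sigma^2$, and let $\sigma\to0$. The theorem follows with $c_0=(u_-/u_+)\sqrt{\nu^2-1}$.
\end{proof}

\begin{rem}
Theorem~\ref{thm:lower} concerns a noise gain that is independent of $N$, for the worst leader with a given $\gamma$. We do not claim that $\rho\gamma<1$ is necessary for convergence with a particular leader on a particular graph.
\end{rem}

\section{An application to multiple Euler--Lagrange systems}\label{sec:EL}

\subsection{Problem formulation}

Let the followers be
\begin{equation}\label{EL}
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+G_i(q_i)=\tau_i,\qquad q_i\in\R^n,
\end{equation}
with smooth coefficients. As usual, $M_i$ is symmetric and uniformly positive definite, $\dot M_i-2C_i$ is skew symmetric, and
\[
M_ia+C_ib+G_i=Y_i(q_i,\dot q_i,a,b)\theta_i
\]
for a known smooth $Y_i$ and an unknown constant $\theta_i$. The aim is $q_i-y\to0$ and $\dot q_i-\dot y\to0$.

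\subsection{Distributed observer based control law}

Take $s=3$. The estimate $\hat y_i$ may jump at the times $kh$, so we smooth it by
\begin{equation}\label{filter}
\ddot r_i=\ddot{\hat y}_i+2(\dot{\hat y}_i-\dot r_i)+(\hat y_i-r_i),
\end{equation}
where the derivatives of $\hat y_i$ are taken within each record. This is causal, since a record is fixed before it begins. With $\zeta_i=\dot r_i-(q_i-r_i)$ and $\xi_i=\dot q_i-\zeta_i$, we use the law of \citet{SL87}:
\begin{equation}\label{ctrl}
\tau_i=-\xi_i+Y_i\hat\theta_i,\qquad\dot{\hat\theta}_i=-Y_i^T\xi_i,\qquad Y_i=Y_i(q_i,\dot q_i,\dot\zeta_i,\zeta_i).
\end{equation}

\subsection{Stability analysis}

\begin{thm}
Assume the hypotheses of Theorem~\ref{thm:net}(i), with $s=3$ and $d\in\ell_2$. For all initial conditions, \eqref{obs}, \eqref{filter} and \eqref{ctrl} keep $q_i,\dot q_i,\hat\theta_i,\tau_i$ bounded, and give $q_i-y\to0$ and $\dot q_i-\dot y\to0$.
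\end{thm}
\begin{proof}
The difference $\tilde r_i=r_i-y$ obeys
\[
\ddot{\tilde r}_i+2\dot{\tilde r}_i+\tilde r_i=\ddot e_i+2\dot e_i+e_i .
\]
By Theorem~\ref{thm:net}, the right side is bounded and tends to zero. So $\tilde r_i,\dot{\tilde r}_i\to0$, and $r_i,\dot r_i,\ddot r_i$ are bounded.

With $\tilde\theta_i=\hat\theta_i-\theta_i$, the closed loop is $M_i\dot\xi_i=-C_i\xi_i-\xi_i+Y_i\tilde\theta_i$. The function $\frac12(\xi_i^TM_i\xi_i+\|\tilde\theta_i\|^2)$ has derivative $-\|\xi_i\|^2$. Hence $\tilde\theta_i$ is bounded and $\xi_i\in L_2\cap L_\infty$. The difference $\tilde q_i=q_i-r_i$ obeys $\dot{\tilde q}_i+\tilde q_i=\xi_i$. So $q_i$ and $\dot q_i$ are bounded, and therefore so are $Y_i$, $\tau_i$ and $\dot\xi_i$. Barbalat's lemma gives $\xi_i\to0$, and thus $\tilde q_i,\dot{\tilde q}_i\to0$.
\end{proof}

\section{An example}\label{sec:ex}

This example is analytical; no simulation is reported. Six followers form a directed ring with unit weights, and only follower $1$ also hears the leader. Then $B^6=\frac12I$, so $\rho_0=2^{-1/6}$.

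First take the Van der Pol leader of \citet{WMZL},
\[
\dot v_1=av_2,\qquad\dot v_2=-bv_1+c(1-v_1^2)v_2,\qquad a,b,c>0,
\]
with output $y=v_1$ only. Every nonzero motion converges to an exponentially stable limit cycle. By Corollary~\ref{cor}, the followers synchronize and learn for every latency, including latencies of many periods. They know neither the form of the equations nor their order.

Next take the Lorenz leader with $y=v$,
\[
\dot v_1=10(v_2-v_1),\qquad\dot v_2=28v_1-v_2-v_1v_3,\qquad\dot v_3=v_1v_2-\tfrac83v_3 .
\]
The function $W=v_1^2+v_2^2+(v_3-38)^2$ satisfies $\frac12\dot W\le-W+1541$. Hence the ball $W\le40^2$ is forward invariant, and we take it as $\V$. On it, the symmetric part of $\partial p$ has diagonal entries at most $-1$. Its off-diagonal part has norm $\frac12\sqrt{v_2^2+(v_3-38)^2}\le20$. So $\ell=19$ is admissible with $Q=I$. The same observer therefore solves Problem~\ref{prob} whenever $h<(\ln2)/114\approx0.006$.

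\section{Conclusion}\label{sec:con}

This paper compared knowledge-based and power-based synchronization under communication latency. A single model-free observer asymptotically attains the gain of any model-based predictor in the sense of Definition~\ref{def:pred}, and so works under the same small-gain condition $\rho\gamma<1$. For $\gamma$-predictable outputs, synchronization is exact and the followers learn to continue the leader's motion. If a noise gain independent of the network size is required for all such leaders, knowing the model does not allow $\rho\gamma>1$.

The observer stores its whole past, and our bounds contain run-dependent additive terms. Convergence rates, finite-memory approximations, and networks that are only jointly connected remain to be studied.

\end{document}
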